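# Which Neighborhood Patterns Let Graph Neural Networks Reach the Bayes Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Liu, Shah and Tang argued that heterophily comes in good and bad forms, and that it is good when the classes have consistent, distinguishable neighborhood patterns. Their analysis compares one graph convolution with ignoring the graph. We compare graph neural networks (GNNs) with the best possible classifier, and classify all patterns under this standard.

Let the labels on a sparse graph follow a Markov random field with a positive compatibility matrix $M$ and arbitrary node priors. We prove that GNNs of bounded depth approach the Bayes error on every such graph if and only if $M$ is *ordinally homophilous*: the classes can be ordered so that all $2\times2$ minors of $M$ are nonnegative. In that case one explicit network works on all graphs. For every other $M$, and for sufficiently weak features, there are bounded-degree graphs on which the Bayes classifier is almost perfect, yet a node that reads a sublinear number of features is wrong almost half of the time. With two classes, this happens even when the neighborhood patterns are almost perfectly consistent and distinguishable. Under the Gap Exponential Time Hypothesis, the same matrices force every near-optimal classifier to take exponential time.

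## 1 Introduction

A GNN predicts the label of a node from a bounded neighborhood of that node. Its success in semi-supervised node classification (SSNC) is often attributed to homophily, the tendency of adjacent nodes to share a label. Many architectures have been proposed for graphs without it (Zhu et al., 2020; 2021).

Ma et al. (2022) questioned this explanation. They showed that aggregation separates classes whose neighbor-label distributions differ enough, wherever those distributions put their mass. In their two-class analysis, exchanging the intra-class and inter-class probabilities changes nothing. This shows that a GNN can extract *some* information from a heterophilous graph. It leaves open for which patterns a GNN can extract *all* of it, and whether a better architecture could recover what is missed.

A small example shows what can go wrong. Take a complete bipartite graph whose two sides carry different labels. Its neighborhood pattern is ideal, and it stores one bit, namely which side has which label. Now take many such blocks and join them with a few more heterophilous edges. Hardly any neighborhood changes. Yet the new edges can impose parity constraints on the stored bits and turn the labeling into a codeword. Weak features then determine almost every label, although no small part of the graph says much about any one of them.

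**Present work.** We show that this obstruction can be built from every compatibility matrix outside one explicit family, and that inside the family no obstruction exists. For two classes, the family consists exactly of the homophilous matrices. For more classes, it consists of the matrices that are homophilous with respect to a linear order of the classes.

**Our contributions.** (1) We classify all positive compatibility matrices, for any number of classes, by whether GNNs reach the Bayes error on all sparse graphs (Theorem 1). (2) For each bad matrix, we prove an unconditional lower bound that allows unlimited width and unlimited preprocessing of the graph (Theorem 2). We also prove a conditional lower bound against all subexponential-time algorithms (Theorem 3). (3) For each good matrix, we give a near-optimal network whose size does not depend on the graph. It needs no assumption on cycles or correlation decay, and it tolerates a misspecified model (Theorem 4).

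## 2 Preliminaries

Let $G=(V,E)$ be a graph with $n$ nodes, and let $[k]=\{1,\dots,k\}$, $k\ge2$, be the set of classes. A *compatibility matrix* is a symmetric $k\times k$ matrix $M$ with positive entries. Each node has a known nonzero weight vector $w_v\in[0,\infty)^k$, which represents a prior belief. Labels are drawn from

$$
\mathbb P(y)\ \propto\ \prod_{v\in V}w_v(y_v)\prod_{uv\in E}M(y_u,y_v).\tag{1}
$$

Given the labels, the features $x_v\sim\mathcal F_{y_v}$ are independent. Revealed training labels count as part of the features.

Model (1) underlies compatibility-based node classification (Gatterbauer, 2014; Zhu et al., 2021). It also extends the assumptions of Ma et al. to graphs with cycles. Suppose positive neighbor distributions $\mathcal D_a$ are reversible with respect to class frequencies $\pi$. Put $M(a,b)=\mathcal D_a(b)/\pi(b)$ and $w_v=\pi$. On a forest, the neighbors of a class-$a$ node then have independent labels with law $\mathcal D_a$.

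We call the features *informative* if $\mathcal F_1,\dots,\mathcal F_k$ are linearly independent. We call them *$\alpha$-weak* if

$$1-\int\sqrt{d\mathcal F_a\,d\mathcal F_b}=\alpha\qquad\text{for all }a\ne b.$$

Revealing each label with probability $\alpha>0$ has both properties. So do unit-variance Gaussian features with equidistant means at a suitable distance.

### 2.1 Homophily in Compatibility Matrices

Write $\theta(a,b)=\log M(a,b)$. For two ordered pairs of distinct classes, put

$$\Delta\big((a,b),(c,d)\big)=\theta(a,c)+\theta(b,d)-\theta(a,d)-\theta(b,c).$$

**Definition 1 (Ordinal homophily).** $M$ is *ordinally homophilous* if the classes can be numbered so that $\Delta((a,b),(c,d))\ge0$ whenever $a<b$ and $c<d$.

This is total positivity of order two, up to relabeling. For two classes it says $M(1,1)M(2,2)\ge M(1,2)^2$.

### 2.2 Graph Neural Networks and Their Error

A message-passing network starts from $x_v$, $w_v$, the degree of $v$, and independent random node inputs (as in Abboud et al., 2021). Each layer updates the state of $v$ from that state and a sum of messages from its neighbors. A message is a function of the states at the two ends of an edge. The network may depend on $M$ and on the feature laws.

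The *error* of a classifier $\hat y$ is $\frac1n\sum_v\mathbb P(\hat y_v\ne y_v)$. The *Bayes error* is the least error of any function of $(G,w,x)$. The *excess error* is the difference between the two.

**Definition 2 (Good and bad patterns).** $M$ is *good* if the following holds for all informative features, all $d$ and all $\varepsilon>0$. Some network of fixed depth has excess error at most $\varepsilon$ on every graph of average degree at most $d$, for all node weights. Otherwise $M$ is *bad*.

## 3 Graph Neural Networks under General Neighborhood Patterns

**Theorem 1.** *A compatibility matrix is good if and only if it is ordinally homophilous.*

Necessity follows from Theorem 2 and sufficiency from Theorem 4. Theorem 3 shows that passing from GNNs to arbitrary efficient algorithms does not enlarge the good family, unless a standard complexity hypothesis fails.

### 3.1 Can depth, width or positional encodings repair a bad pattern?

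A classifier *reads $q$ features per node* if each $\hat y_v$ depends on the features only through a set of at most $q$ nodes. This set and the prediction rule may depend arbitrarily on $G$, $w$, $v$ and independent randomness.

**Theorem 2.** *Suppose $M$ is not ordinally homophilous, and let $\varepsilon>0$. For every sufficiently small $\alpha>0$, there are constants $d,c>0$ and arbitrarily large node-weighted graphs of maximum degree at most $d$ such that, for all $\alpha$-weak features:*

1. *the Bayes error is at most $\varepsilon$;*
2. *every classifier that reads $cn$ features per node has error at least $\frac12-\varepsilon$.*

*For $M=\begin{pmatrix}p&q\\q&p\end{pmatrix}$ with $p<q$, the node weights are uniform. In this case the expected fraction of intra-class edges is at most $\varepsilon$, and so is the expected fraction of nodes with a neighbor of their own class.*

The proof is in Appendices A and B. On these graphs a depth-$L$ network reads at most $d^{L+1}$ features per node. It therefore fails until $L=\Omega(\log n)$, whatever its width and whatever encodings are computed from the graph.

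**Observation 1 (GNNs under heterophily).** Consistent and distinguishable neighborhoods do not make a GNN nearly optimal. In the two-class graphs of Theorem 2, the cross-class neighborhood similarity of Ma et al. is close to $1$ within each class and close to $0$ between the classes. A GNN is nevertheless near chance, while the Bayes classifier is near perfect.

### 3.2 Can global computation repair it?

Graph transformers and training procedures can read all the features. To cover them, we use the randomized Gap Exponential Time Hypothesis (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017). It concerns 3-CNF formulas with linearly many clauses. It states that exponential time is needed to distinguish satisfiable formulas from those in which some fixed fraction of the clauses must fail.

**Theorem 3.** *Assume Gap-ETH. There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose $M$ is not ordinally homophilous, let $\varepsilon>0$, and let $\alpha>0$ be sufficiently small. Fix $\alpha$-weak features that can be sampled in constant time. Then there are $d,c>0$ such that no randomized algorithm running in time $O(2^{cn})$ has error at most $\varepsilon_0$ on all node-weighted graphs with average degree at most $d$ and Bayes error at most $\varepsilon$.*

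The proof is in Appendix C. The features here are drawn from the model. They are not chosen by an adversary.

### 3.3 A Bayes-optimal network under ordinal homophily

Number the classes as in Definition 1, and put $\Lambda=\theta(1,1)+\theta(k,k)-2\theta(1,k)$. For informative features, linear independence gives a bounded function $\phi$ with $\mathbb E[\phi(x_v)\mid y_v]=y_v$. Hence, for some finite $\rho$,

$$\mathbb E\big[e^{t(\phi(x_v)-y_v)}\mid y_v\big]\le e^{\rho^2t^2/2}\qquad\text{for all }t\in\mathbb R.\tag{2}$$

Any $\phi$ satisfying (2) may be used. For two unit-variance Gaussians, one can take $\rho=1/\|\mu_1-\mu_2\|$.

**Theorem 4.** *Let $M$ be ordinally homophilous and assume (2). For every $T\ge1$ there is an explicit network, of depth at most $T$ and width $\exp(O(kT\log(kT)))$, with the following property. Take any node-weighted graph of average degree at most $d$. Let the label distribution be proportional to (1) times $e^{R(y)}$, where $R$ is any function with $|R|\le\delta n$, unknown to the network. Then the output probabilities $\hat p_v$ satisfy*

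$$
\frac1n\sum_v\mathbb E\,\big\|\hat p_v-\mathbb P(y_v=\cdot\mid x)\big\|_1\ \le\ 8\rho\left((1+\Lambda d)\sqrt{\frac{\log k}{T}}+\delta\right)^{1/2}+\sqrt{\frac kT}.
$$

*The same bound holds for the excess error of $\hat y_v=\arg\max_c\hat p_v(c)$.*

The network and the proof are in Appendix D. The network solves a sequential decision problem whose optimal value is the logarithm of the posterior normalizing constant. Ordinal homophily gives this problem an exact concave relaxation. The features then force every nearly optimal solution to be close to a posterior sample.

**Observation 2 (GNNs under ordinal homophily).** When $\delta=0$, depth polynomial in $k$, $\rho$, $\Lambda d$ and $1/\varepsilon$ suffices for excess error $\varepsilon$. For fixed parameters, the running time is linear in the size of the graph. If $\delta n$ edges follow other fixed compatibility matrices, the bound grows by $O(\rho\sqrt\delta)$.

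## 4 Revisiting Good and Bad Heterophily

**Two classes.** Let $M$ have diagonal entries $p$ and off-diagonal entries $q$. The benefit of one convolution, as computed by Ma et al., is symmetric in $p$ and $q$. Bayes optimality is not: the pattern is good for $p\ge q$ and bad for every $p<q$.

**Bipartite graphs.** On a bipartite graph, exchanging the two class names on one side exchanges $p$ and $q$. The proof of Theorem 4 allows the feature laws to vary by node, so it applies once each node is told its side. The bipartite example that motivates Ma et al. is therefore equivalent to a homophilous one.

**Three or more unordered classes.** For the same $p,q$ pattern with $k\ge3$, every numbering gives

$$\Delta((1,2),(1,2))=2\log(p/q),\qquad \Delta((1,2),(2,3))=-\log(p/q).$$

So the pattern is bad whenever $p\neq q$. When node priors may vary, even a strong preference for one's own class is insufficient.

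**Ordered classes.** The matrix $M(a,b)=e^{-f(a-b)}$ is good for every even convex function $f$. Such a pattern can have few intra-class edges. For $f(t)=|t|/\ell$ and $k\ge\ell$, their expected fraction on a matching with uniform weights is $O(1/\ell)$. The edge homophily ratio therefore does not determine whether a pattern is good.

## 5 Related Work

Ma et al. (2022) and Wang et al. (2024) study how convolution changes class separation. Baranwal et al. (2023) identify the best *local* classifier in sparse contextual block models, and Baranwal (2026) studies the value of depth there. Kanade et al. (2016) and Mossel and Xu (2016) compare local and global inference in block models. These works concern particular random graph models.

The closest earlier work is by El Alaoui and Montanari (2021). They prove that local estimation with side information is optimal on amenable graphs, and show that it can fail for group synchronization on random regular graphs. Rebeschini and van Handel (2015) show that monotone fields on $\mathbb Z^d$ with a unique Gibbs measure remain mixing after conditioning on observations. Theorem 1 gives an exact condition on the interaction, with no assumption of amenability or uniqueness.

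The condition in Definition 1 also appears in classifications of optimization problems (Deineko et al., 2008) and of partition functions with worst-case fields (Goldberg and Jerrum, 2015). Those results do not decide the present question, because features drawn from the model carry information about the answer. Indeed, for worst-case fields the nontrivial ordinal matrices are as hard as approximately counting bipartite independent sets, whereas Theorem 4 runs in linear time.

The proofs borrow several ideas:

- The graph of label pairs in Lemma 1 follows Kolmogorov and Živný (2013). The parity gadget adapts Cai et al. (1992), and the use of expansion comes from expander codes (Sipser and Spielman, 1996).
- Appendix C uses isolation by sparse parity constraints (Calabro et al., 2008). It also guesses weak advice at a small exponential cost, as in Ghoshal et al. (2025).
- Appendix D uses the sequential Gumbel identity of Hazan and Jaakkola (2012), the extension of Lovász (1983), correlated sampling (Kleinberg and Tardos, 2002), and entropy telescoping (Montanari, 2008). Sorting copies of a log-supermodular model is also central to Ruozzi (2012).

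## 6 Conclusion

Distinguishable neighborhoods explain why aggregation can help. Reaching the Bayes error on all sparse graphs requires ordinal homophily. With it, a network of constant size is nearly optimal. Without it, near-optimal prediction can require linearly many features per node and, under Gap-ETH, exponential time. Appendix E describes what these results leave open.

## References

- R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- A. Baranwal, K. Fountoulakis, A. Jagannath. Optimality of message-passing architectures for sparse graphs. NeurIPS, 2023.
- J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
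- C. Calabro, R. Impagliazzo, V. Kabanets, R. Paturi. The complexity of unique k-SAT: an isolation lemma for k-CNFs. JCSS, 2008.
- V. Deineko, P. Jonsson, M. Klasson, A. Krokhin. The approximability of MAX CSP with fixed-value constraints. JACM, 2008.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.
- A. El Alaoui, A. Montanari. On the computational tractability of statistical estimation on amenable graphs. PTRF, 2021.
- W. Gatterbauer. Semi-supervised learning with heterophily. arXiv:1412.3100, 2014.
- S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. SODA, 2025.
- L. Goldberg, M. Jerrum. A complexity classification of spin systems with an external field. PNAS, 2015.
- T. Hazan, T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. ICML, 2012.
- S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.
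- V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory, 2016.
- J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. JACM, 2002.
- V. Kolmogorov, S. Živný. The complexity of conservative valued CSPs. JACM, 2013.
- L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Y. Ma, X. Liu, N. Shah, J. Tang. Is homophily a necessity for graph neural networks? ICLR, 2022.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.
- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
- E. Mossel, J. Xu. Local algorithms for block models with side information. ITCS, 2016.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
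- P. Rebeschini, R. van Handel. Phase transitions in nonlinear filtering. Electron. J. Probab., 2015.
- N. Ruozzi. The Bethe partition function of log-supermodular graphical models. NeurIPS, 2012.
- M. Sipser, D. Spielman. Expander codes. IEEE Trans. Inf. Theory, 1996.
- J. Wang, Y. Guo, L. Yang, Y. Wang. Understanding heterophily for graph neural networks. ICML, 2024.
- J. Zhu et al. Beyond homophily in graph neural networks. NeurIPS, 2020.
- J. Zhu et al. Graph neural networks with heterophily. AAAI, 2021.

## A Encoding Parity Checks with a Bad Pattern

Throughout Appendices A–C, $M$ is not ordinally homophilous.

**Lemma 1.** *There are ordered pairs $P_0,\dots,P_\ell=P_0$, with $\ell\ge3$, such that $\prod_{j=1}^\ell\Delta(P_{j-1},P_j)<0$.*

*Proof.* Form a graph on the unordered pairs of classes, with an edge or loop wherever $\Delta\ne0$. Reversing one argument negates $\Delta$. So the sign of the product around a closed walk does not depend on how the pairs are oriented.

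Suppose no closed walk has negative product. Orient the pairs along a spanning forest so that its edges have $\Delta>0$. Then $\Delta(P,P')\ge0$ for all the oriented pairs. These pairs are the arcs of a tournament on $[k]$.

We have $\Delta((a,b),(c,d))=(\mathbf e_b-\mathbf e_a)^\top\theta\,(\mathbf e_d-\mathbf e_c)$. For any arc $P'$, the nonnegative numbers $\Delta(P,P')$ therefore sum to zero as $P$ runs over a directed cycle. Hence $\Delta(P,\cdot)=0$ for every arc $P$ inside a strongly connected component.

Number the classes so that all arcs between components point forward. This numbering satisfies Definition 1, a contradiction. So a negative closed walk exists, and traversing it three times ensures $\ell\ge3$. ∎

**Links.** A node of *type* $(a,b)$ has weight supported on $\{a,b\}$. Its *spin* is $-1$ for label $a$ and $+1$ for label $b$. On an edge between types $P$ and $P'$, the function $\theta$ equals $\frac14\Delta(P,P')ss'$ plus an affine function of the two spins $s,s'$. We always choose the node weights to cancel the linear terms. Model (1) is then an Ising model with no external field. For the symmetric two-class matrix there are no linear terms, so the weights are uniform.

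A *link* between two nodes of type $P_0$ is a path with types $P_0,\dots,P_\ell$ and new interior nodes. Summing out its interior leaves a factor proportional to $e^{-\beta ss'}$, where

$$\tanh\beta=-\prod_j\tanh\big(\tfrac14\Delta(P_{j-1},P_j)\big)>0.$$

**The graph of a parity system.** A parity system has $m$ variables and a list of *checks*. A check is a nonempty set $C\subseteq[m]$ of even size, with a sign $e_C\in\{\pm1\}$ and an integer multiplicity $r_C\ge1$. Write $s_C=\prod_{i\in C}s_i$. Given integers $r$ and $N$, build the following graph.

- Each variable $i$ has two *ports* $i^0,i^1$ of type $P_0$.
- For each check $C$, take all $z\in\{0,1\}^C$ of one parity, chosen in Lemma 2. For each such $z$, add $r_C$ *hubs* of type $P_0$. Link each of them to $i^{z_i}$ for every $i\in C$.
- Join $i^0$ to $i^1$ by $r+n_i$ links, where $n_i$ is the number of hubs linked to $i^1$.
- Attach to each variable $i$ a *block* $K_{N,N}$ with sides of types $P_0$ and $P_1$. One node of its first side is $i^0$, and the others are new.

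Let $s_i$ be the spin of $i^0$. Call $i$ *defective* if its two ports have equal spins. Call a block *frozen* if it is in one of its two maximum-weight configurations. In a frozen block, every spin is a known sign times $s_i$.

**Lemma 2.** *There are constants $b_2,b_4,\ldots>0$, depending only on $M$, and a choice of parities such that the following hold.*

1. *Each variable is defective with probability at most $e^{-2\beta r}$.*
2. *Given the defective variables and their spins, the other $s_i$ have law proportional to $\exp\big(\sum_C r_Cb_{|C|}e_Cs_C\big)$. The sum is over the checks with no defective variable.*
3. *Each block is frozen with probability tending to $1$ as $N\to\infty$, uniformly over parity systems.*

*Proof.* A block meets the rest of the graph in one node. By spin-flip symmetry, summing it out contributes a constant. Sum out the interiors of the links as well. Given all remaining spins, making $i^1$ opposite to $i^0$ rather than equal to it gains at least $2\beta(r+n_i)-2\beta n_i$ in log-weight. This proves part 1.

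Put $f(s)=\log\cosh(\beta\sum_{i\in C}s_i)$. If $C$ has no defective variable, summing out its hubs contributes, up to a constant, the log-weight

$$r_C\sum_z f\big(((-1)^{z_i}s_i)_{i\in C}\big)=r_C2^{|C|-1}\big(\hat f(\varnothing)\pm\hat f(C)s_C\big).$$

Here $\hat f$ denotes Fourier coefficients on $\{\pm1\}^C$, and the sign is set by the parity of $z$.

We check that $\hat f(C)\ne0$. We have

$$\cosh t=\prod_{j\ge1}\Big(1+\frac{t^2}{(j-\frac12)^2\pi^2}\Big),\qquad \log\Big(1+\frac{t^2}{a^2}\Big)=2\int_0^\infty(1-\cos tu)\,e^{-au}\,\frac{du}u .$$

Thus $\log\cosh t=\int_0^\infty(1-\cos tu)\,\nu(du)$, where $\nu$ has a positive density. As $|C|$ is even,

$$\hat f(C)=-(-1)^{|C|/2}\int_0^\infty\sin^{|C|}(\beta u)\,\nu(du)\ne0 .$$

Set $b_{|C|}=2^{|C|-1}|\hat f(C)|$, and choose the parity that produces the sign $e_C$.

If $C$ contains a defective variable $i$, then $z_i$ has no effect on the hub. The restriction of $z$ to the nondefective coordinates takes every value equally often. The contribution of $C$ is then independent of the nondefective spins. This proves part 2.

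For part 3, flip one side of the block if necessary, so that its coupling is $J=\frac14|\Delta(P_0,P_1)|>0$. Its log-weight is $J$ times the product of the spin sums of its two sides. At distance $j\le N$ from the nearest frozen configuration, this product is at most $(N-j)^2\le N^2-Nj$. So the probability of not being frozen is at most $\sum_{j\ge1}(2Ne^{-JN})^j$, which tends to zero. ∎

From now on the features are $\alpha$-weak and $N=\lceil\lambda/\alpha\rceil$, for a constant $\lambda\in(0,1]$. In both applications, the number of nodes and edges outside the blocks is $O(m)$, with a constant independent of $\alpha$. As $\alpha\to0$, the blocks therefore contain all but a vanishing fraction of the nodes and edges.

**Lemma 3.** *Suppose $\mathcal S\subseteq\{\pm1\}^m$ satisfies $\mathbb P(s\in\mathcal S)\ge1-\eta$ and $\log(2|\mathcal S|)\le\eta m$. Then the Bayes error is at most $\eta+6\sqrt\eta/\lambda+o(1)$ as $\alpha\to0$, uniformly in $m$.*

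*Proof.* Given $s$, the features of different blocks are independent. Those of block $i$ have a law $Q_{s_i}$ that depends only on $s_i$. In a frozen block, all $N$ nodes of the first side carry the label of $i^0$. The total variation distance $\lambda'$ between $Q_+$ and $Q_-$ therefore satisfies, for small $\alpha$,

$$\lambda'\ge1-(1-\alpha)^N-o(1)\ge\lambda/4 .$$

Apply the optimal test to each block and subtract a constant from its indicator. This gives conditionally independent statistics $Z_i$, each with range of length $1$, such that $\mathbb E[Z_i\mid s]=\lambda's_i/2$.

Let $\hat s$ maximize $\langle Z,s'\rangle$ over $s'\in\mathcal S$. When $s\in\mathcal S$, we have $\langle Z,\hat s-s\rangle\ge0$. The Hamming distance then satisfies

$$\lambda'\operatorname{dist}(\hat s,s)\le2\max_{s'\in\mathcal S}\big|\langle Z-\mathbb E[Z\mid s],s'\rangle\big|.$$

By Hoeffding's lemma and the sub-Gaussian maximal inequality, the right side has expectation at most $\sqrt{2m\log(2|\mathcal S|)}\le m\sqrt{2\eta}$. Predicting the frozen configuration given by $\hat s_i$ in each block proves the claim. ∎

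## B Proof of Theorem 2

**The parity system.** We use the following standard fact (Hoory et al., 2006, Theorem 4.16). There is $\delta_0>0$ such that, for all large $m_1$, some $7$-regular bipartite graph on $[m_1]\sqcup[m_1]$ has this property: every left set of size $j\le\delta_0m_1$ has at least $5.5j$ neighbors. By counting edges, at least $4j$ of these neighbors have exactly one edge to the set.

Take variables $(t,i)$ for $0\le t\le L$ and $i\in[m_1]$, so that $m=(L+1)m_1$. For each $t\ge1$ and each $i$, take the check consisting of $(t,i)$ and the seven variables $(t-1,i')$ with $i'$ a neighbor of $i$. All checks have sign $+1$ and the same weight $b=r_Cb_8$. Each variable lies in at most eight checks. The checks form a triangular system, so they are linearly independent over $\mathbb F_2$.

For a set $\mathcal A$ of checks, let $\partial\mathcal A$ be their symmetric difference. Let $\mathcal A_t$ be those members whose top variable is in layer $t$. If $|\mathcal A|\le\delta_0m_1$, then layer $t-1$ contains at least $4|\mathcal A_t|-|\mathcal A_{t-1}|$ elements of $\partial\mathcal A$. Summing over $t$ gives

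$$|\partial\mathcal A|\ge3|\mathcal A|\qquad\text{whenever }|\mathcal A|\le\delta_0m_1.\tag{3}$$

We choose the parameters in the order $\lambda$, $\eta$, $L$, $(r_C,r)$, $\alpha$, $c$, $m_1$. The first depends only on $\varepsilon$ and is specified below. The maximum degree of the graph does not depend on $m_1$.

**The Bayes error is small.** Choose $\eta$ with $\eta+6\sqrt\eta/\lambda\le\varepsilon/2$. Choose $L$ and $\eta_1\in(0,\frac12)$ so that $\frac{\log2}{L+1}+H(\eta_1)<\eta$, where $H$ is the binary entropy. Let $\mathcal S$ consist of the assignments that violate at most $\eta_1m$ checks. An assignment is determined by layer $0$ and its violated checks, so $\log(2|\mathcal S|)\le\eta m$ for large $m_1$.

Given the defects, the parities of the surviving checks are independent, by Lemma 2 and linear independence. Each check is thus violated with probability at most $8e^{-2\beta r}+e^{-2b}$. Choose $r_C$ and $r$ to make this at most $\eta\eta_1$. Markov's inequality gives $\mathbb P(s\in\mathcal S)\ge1-\eta$, and Lemma 3 proves part 1.

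**Reduction to erasures.** Partition the nodes into *cells*. The cell of a variable contains its block, its ports and the links between the ports. The cell of a check contains its hubs and the interiors of their links. A variable's cell *touches* that variable, and a check's cell touches the eight variables of the check. Each variable is touched by at most nine cells.

Given all port spins, the features of different cells are independent. The law for a cell depends only on the at most $16$ ports of the variables it touches.

For small $\alpha$, each cell has at most $3\lambda/\alpha$ nodes. For any labeling of a cell, its feature law then has Hellinger affinity at least $1-3\lambda$ with the product of copies of $\mathcal F_1$. It is therefore within total variation distance $\sqrt{6\lambda}$ of that product, and so is any mixture of such laws. It follows that the at most $2^{16}$ conditional laws of the cell share a component of mass $1-\kappa$, where $\kappa=2^{16}\sqrt{6\lambda}$.

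We may thus generate the features from the port spins as follows. Declare each cell *open* with probability $\kappa$, independently of everything else. A closed cell draws its features from the shared component, and an open cell draws them from the remainder.

Fix a node $v$ in block $i$, and fix the classifier's independent randomness. Let $S$ be the set of variables touched by the open cells in which $v$ reads a feature. Then $|S|\le8cn$. Reveal the open cells, the defective variables with their spins, and the spins in $S$. This information suffices to simulate the features read by $v$. It remains to bound how well it predicts $s_i$.

**Short certificates are rare.** Call $\mathcal A$ a *certificate* if $i\in\partial\mathcal A\subseteq S\cup\{i\}$. Call two checks adjacent if they share a variable. The components of a certificate use disjoint variables, so its component through $i$ is again a certificate.

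Each check is adjacent to at most $56$ others. So there are at most $C_1^j$ connected sets of $j$ checks through $i$, for an absolute constant $C_1$. Suppose such a set is a certificate and $j\le\delta_0m_1$. By (3), at least $2j$ of its variables lie in $S$. Hence at least $j/4$ of the at most $72j$ cells touching its variables are open.

The probability that $i\in S$, or that a certificate of size at most $\delta_0m_1$ exists, is therefore at most

$$9\kappa+\sum_{j\ge1}\big(2^{72}C_1\kappa^{1/4}\big)^j .$$

Choose $\lambda$ so that this is at most $\varepsilon/4$.

**Long certificates carry little information.** Suppose that neither event occurs and that $i$ is not defective. Condition on the defects, and remove the defective variables from $S$. Expand the density $\prod_C(1+s_C\tanh b)$ and use linear independence. For a set $U$ of nondefective variables, this gives $\mathbb E s_U=(\tanh b)^{|\mathcal A|}$ if $U=\partial\mathcal A$ for a set $\mathcal A$ of surviving checks, and $\mathbb E s_U=0$ otherwise.

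The best advantage over $\frac12$ in guessing $s_i$ is thus

$$\tfrac12\,\mathbb E\big|\mathbb E[s_i\mid (s_j)_{j\in S}]\big|\ \le\ \tfrac12\sum_{U\subseteq S}|\mathbb E[s_is_U]|\ \le\ 2^{8cn}(\tanh b)^{\delta_0m_1}.$$

Since $n=O(m_1)$, this tends to zero as $m_1\to\infty$ for a small enough $c>0$.

When block $i$ is frozen, a correct prediction at $v$ gives a correct guess of $s_i$. The probability that $i$ is defective is at most $\eta\eta_1\le\varepsilon/4$. Unfrozen blocks and nodes outside the blocks contribute $o(1)$ as $\alpha\to0$. This proves part 2.

In the symmetric two-class case, every edge of a frozen block joins different classes. Such blocks contain almost all nodes and edges in expectation, and only one node of each block has neighbors outside it. This gives the final assertion. ∎

## C Proof of Theorem 3

The standard linear-size gap-preserving reductions (Papadimitriou and Yannakakis, 1991) turn Gap-ETH into the following statement. There are constants $D$, $g>0$ and $c_0\in(0,1]$ such that no randomized $O(2^{c_0m})$-time algorithm solves this problem: given an $m$-vertex multigraph of maximum degree at most $D$ and a number $t$, distinguish maximum cut at least $t$ from maximum cut less than $t-gm$.

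Put $\varepsilon_0=g/(48D)$, and suppose a classifier of the kind excluded by the theorem exists. Given an instance with a cut of size $t$, we use the classifier to find a cut of size at least $t-gm$. Such a cut can be verified, so this solves the gap problem. We assume throughout that $m$ is large.

**Parameters.** Choose $\lambda\in(0,1]$ with $e^{48k\lambda}\le2^{c_0/4}$. Choose $\eta\le\frac14$ with $\eta+6\sqrt\eta/\lambda\le\varepsilon/2$.

Call $s,s'\in\{\pm1\}^m$ *close* if $s'$ is within distance $\eta_1m$ of $s$ or of $-s$. Let $B$ be the number of assignments close to a given one. Choose $0<\eta_1\le g/(4D)$ so small that $\log(2B)\le\eta m$ and $B\le2^{c_0m/20}$. Finally, choose $\eta_2>0$ and an even integer $A$ with

$$\sum_{j\le\eta_2m}\binom{2m}{j}\le2^{c_0m/40},\qquad\big(1+(1-2\eta_1)^A\big)^2\le2^{c_0/40}.$$

**Isolating a large cut.** Let $J=\lceil10/c_0\rceil$ and $g_1=g/(2J)$. Let $\mathcal K_j$ be the set of assignments whose cut has size at least $t-jg_1m$. Since $\mathcal K_0\ne\varnothing$, some $j<J$ satisfies $|\mathcal K_{j+1}|\le2^{c_0m/10}|\mathcal K_j|$. Put

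$$q=\lceil\log_2|\mathcal K_{j+1}|+c_0m/10\rceil\le2m.$$

The reduction tries every value of $q$ up to $2m$.

Draw $q$ random parities, each a product of $A$ independent uniformly chosen coordinates. If $s$ and $s'$ are not close, each parity agrees on them with probability

$$\tfrac12\big(1+(\langle s,s'\rangle/m)^A\big)\in\Big[\tfrac12,\ \tfrac12\big(1+(1-2\eta_1)^A\big)\Big].$$

So they differ on at most $\eta_2m$ parities with probability at most $2^{-q+c_0m/20}$.

Call $s\in\mathcal K_j$ *isolated* if every $s'\in\mathcal K_{j+1}$ that is not close to $s$ differs from it on more than $\eta_2m$ parities. By a union bound, each $s\in\mathcal K_j$ is isolated with probability at least $\frac12$. Isolated assignments with the same parity values are close, so at most $B$ of them share a vector of values.

Now give the parities independent uniform signs. Some isolated assignment $s^*$ matches all the signs with probability at least

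$$\frac{|\mathcal K_j|}{2B\,2^q}\ge2^{-c_0m/4-2}.\tag{4}$$

Assume this event occurs.

**The classification instance.** Make each edge of the multigraph a check with sign $-1$, using a common weight $b\ge1/g_1$. Make each signed parity a check of constant weight at least $b(D+g_1)/\eta_2$. Repeated coordinates cancel in pairs, and empty checks are dropped.

Let $s'$ be an assignment that is not close to $s^*$. If $s'\notin\mathcal K_{j+1}$, its cut is smaller than that of $s^*$ by at least $g_1m$. Otherwise it violates more than $\eta_2m$ signed parities, while its cut is larger by at most $Dm$. In both cases its log-weight is below that of $s^*$ by at least $2bg_1m\ge2m$.

Build the graph of Appendix A. By Lemma 2 and Markov's inequality, a large constant $r$ ensures that, with probability at least $1-\eta/2$, the checks containing defects have total weight at most $m/4$. Deleting them leaves a gap of at least $3m/2$, and the surviving checks do not involve the defective spins. Hence $s$ fails to be close to $s^*$ with probability at most

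$$\eta/2+2^me^{-3m/2}\le\eta .$$

By Lemma 3, the Bayes error is at most $\varepsilon$ for small $\alpha$. The graph has bounded average degree, and $n\le3\lambda m/\alpha$.

Suppose we could run the classifier on features drawn from the model. Define $\hat s_i$ from its prediction at a uniformly random node of block $i$. For small $\alpha$, we have $\mathbb E\operatorname{dist}(\hat s,s)\le3\varepsilon_0m$. So with probability at least $\frac12$, the assignment $\hat s$ is within distance $(12\varepsilon_0+\eta_1)m$ of $s^*$ or $-s^*$. Its cut then has size at least

$$t-gm/2-D(12\varepsilon_0+\eta_1)m\ \ge\ t-gm .$$

**Guessing the features.** The reduction does not know the labels. It instead draws all features independently from $\bar{\mathcal F}=\frac1k\sum_a\mathcal F_a$. Write $f_a$ and $\bar f$ for the densities. Then $f_a\le k\bar f$, and $\int(\sqrt{f_a}-\sqrt{\bar f})^2\le2\alpha$ by convexity. Therefore

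$$\mathrm{KL}(\mathcal F_a\|\bar{\mathcal F})\le\int\frac{(f_a-\bar f)^2}{\bar f}\le2\alpha(1+\sqrt k)^2\le8k\alpha .$$

By convexity again, the true law of all the features has divergence at most $8k\alpha n\le24k\lambda m$ from the simulated law.

Data processing shows that an event of probability at least $\frac12$ under $P$ has probability at least $\frac14e^{-2\mathrm{KL}(P\|Q)}$ under $Q$. The simulated run thus succeeds with probability at least $2^{-c_0m/4-2}$.

Together with (4), this shows that $O(2^{c_0m/2})$ trials for each $q$ suffice. Take $c=c_0\alpha/(12\lambda)$ and stop each run of the classifier at its time bound, which is $O(2^{c_0m/4})$. The total time is $2^{3c_0m/4}\operatorname{poly}(m)$, contradicting Gap-ETH. ∎

## D Proof of Theorem 4

Notation in this appendix is independent of Appendices A–C.

### D.1 The network

For $1\le i,j<k$, let $c_{ij}=\Delta((i,i+1),(j,j+1))$. These numbers are nonnegative and symmetric, and they sum to $\Lambda$. Telescoping gives

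$$\theta(a,b)=\theta(a,1)+\theta(1,b)-\theta(1,1)+\psi(a,b),\qquad\psi(a,b)=\sum_{i,j}c_{ij}\mathbf 1\{a>i\}\mathbf 1\{b>j\}.$$

Let $f_a$ be the density of $\mathcal F_a$ with respect to a common measure. Put

$$h_v(a)=\log w_v(a)+\log f_a(x_v)+\deg(v)\,\theta(a,1).$$

The posterior is proportional to $e^{\mathcal H(y)+R(y)}$, where

$$\mathcal H(y)=\sum_vh_v(y_v)+\sum_{uv\in E}\psi(y_u,y_v).$$

Classes with $h_v(a)=-\infty$ are excluded at $v$ throughout. Since $c_{ij}\ge0$, the coordinatewise maximum and minimum satisfy

$$\mathcal H(y\vee y')+\mathcal H(y\wedge y')\ge\mathcal H(y)+\mathcal H(y').\tag{5}$$

Let $\gamma\in\mathbb R^k$ have independent standard Gumbel coordinates, shifted to have mean zero. Cut each axis into $Q_0$ intervals of equal probability. Index the resulting $Q=Q_0^k$ boxes by $\mathbb Z_Q$, and let $g(q)$ be the mean of $\gamma$ in box $q$. The mean rounding error in each coordinate is $O(Q_0^{-1}\log Q_0)$. So some $Q_0=O(k^2T)$ gives

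$$\mathbb E\|\gamma-g(\text{box of }\gamma)\|_\infty\le T^{-1/2}.\tag{6}$$

Each node draws a *stage* $\tau_v\in[T]$ and values $\zeta_v^1,\dots,\zeta_v^{2T}\in\mathbb Z_Q$, all independent and uniform. A *scenario* is a vector $\xi\in\mathbb Z_Q^V$. Define its resampling at node $v$ in layer $t$ by

$$\xi^{v,t}_u=\begin{cases}\xi_u,&\tau_u<\tau_v,\\ \zeta_u^t-\zeta_v^t+\xi_v,&\tau_u\ge\tau_v.\end{cases}$$

For a probability vector $\pi$, write $\pi_{>i}=\sum_{a>i}\pi(a)$. Let $\operatorname{sig}(z)=1/(1+e^{-z})$. The message function and step size are

$$\Phi(\pi,\pi')(a)=\sum_{i<a}\sum_jc_{ij}\operatorname{sig}\big(\sqrt T(\pi'_{>j}-\pi_{>i})\big),\qquad \eta_v=\frac{\sqrt{8\log k/T}}{1+\Lambda\deg(v)}.$$

For $t=1,\dots,T$, compute

$$
\begin{aligned}
\pi_v^t(\xi)&=\operatorname{softmax}\Big(\eta_v\Big[t\big(h_v+g(\xi_v)\big)+\sum_{r<t}m_v^r(\xi)\Big]\Big),\\
m_v^t(\xi)&=\sum_{u\sim v}\Phi\big(\pi_v^t(\xi),\,\pi_u^t(\xi^{v,t})\big).
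\end{aligned}\tag{7}
$$

The output is

$$\hat p_v=\frac1{T^2}\sum_{t=1}^T\sum_{r=T+1}^{2T}\pi_v^t(\zeta^r).$$

Only boundedly many scenarios are needed. Index *channels* by $\omega=((r_j,q_j))_{j\in[T]}\in([2T]\times\mathbb Z_Q)^T$. Channel $\omega$ represents the scenario $\xi_u=\zeta_u^{r_{\tau_u}}+q_{\tau_u}$. Every $\zeta^r$ is represented.

To obtain the channel for $\xi^{v,t}$, replace the entries with $j\ge\tau_v$ by $(t,\xi_v-\zeta_v^t)$. Node $v$ can compute this index from its own inputs. Hence (7) is a message-passing network of width $O(k(2TQ)^T)$, as claimed.

By induction on $t$, the vector $\pi_v^t(\xi)$ has two properties:

- It depends on $\xi$ only through $\xi_v$ and the coordinates in stages before $\tau_v$.
- As a function of $\xi$, it depends on $\zeta$ only through $\zeta^1,\dots,\zeta^{t-1}$.

### D.2 A sequential decision problem

Fix the features. Order the nodes by stage, breaking ties by a fixed rule. For the analysis, give each node an independent copy $\gamma_v$ of $\gamma$, and let $\xi_v$ be its box.

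A *policy* is a random labeling $\sigma$ in which $\sigma_v$ depends only on $\gamma_v$, on the Gumbel vectors of earlier nodes, and on auxiliary randomness. The auxiliary randomness includes $\tau$ and $\zeta$ and is independent of all the Gumbel vectors. Define

$$\operatorname{val}(\sigma)=\mathbb E\Big[\mathcal H(\sigma)+\sum_v\gamma_v(\sigma_v)\Big].$$

**Lemma 4** (Hazan and Jaakkola, 2012, Theorem 1, restated)**.** *For every real function $\mathcal H'$ on the allowed labelings and every policy $\sigma$,*

$$\mathbb E\Big[\mathcal H'(\sigma)+\sum_v\gamma_v(\sigma_v)\Big]\le\log\sum_ye^{\mathcal H'(y)}.$$

*Let $\mu\propto e^{\mathcal H'}$, and let $p_v$ be the law of the label of $v$ under $\mu$ given the earlier choices. The policy $\sigma_v^*=\arg\max_a(\log p_v(a)+\gamma_v(a))$ attains equality. Given the auxiliary randomness, it has law $\mu$.*

*Proof.* For any vector $z$, we have $\mathbb E\max_a(z_a+\gamma(a))=\log\sum_ae^{z_a}$, and the maximizer has law $\operatorname{softmax}(z)$. Apply this to the nodes in reverse order. ∎

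From the network, define a policy $\sigma$ as follows. Draw one uniform $t\in[T]$ and one uniform $\upsilon\in[0,1]$, shared by all nodes, and put

$$\sigma_v=1+\#\{i<k:\pi_v^t(\xi)_{>i}>\upsilon\}.$$

This is a policy, by the first property in D.1.

**Lemma 5.** *Let $Z=\sum_ye^{\mathcal H(y)}$ and $\Gamma=4(1+\Lambda d)\sqrt{\log k/T}$. Then $\operatorname{val}(\sigma)\ge\log Z-\Gamma n$.*

*Proof.* **Step 1: a comparison policy.** Let $\sigma^*$ and $p_v$ be given by Lemma 4 with $\mathcal H'=\mathcal H$. Let $\bar p_v$ be the conditional law of $\sigma_v^*$ given only the labels in earlier *stages*. Put

$$\bar\sigma_v=\arg\max_a\big(\log\bar p_v(a)+\gamma_v(a)\big).$$

Fix the stages of all nodes other than $v$. Let $H_j$ be the entropy under $\mu$ of the label of $v$, given the labels of the other nodes in stages at most $j$. Then $\log k\ge H_0\ge\dots\ge H_T\ge0$. Given $\tau$, we have

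$$\mathbb E\,\mathrm{KL}(p_v\|\bar p_v)=\mathbb EH(\bar p_v)-\mathbb EH(p_v)\le H_{\tau_v-1}-H_{\tau_v}.$$

Averaging over $\tau_v$ and applying Pinsker's inequality gives $\mathbb E\|p_v-\bar p_v\|_1\le\sqrt{2\log k/T}$.

Consider two Gumbel choices from laws $p$ and $\bar p$ that use the same noise. Write the noise in terms of independent exponential variables. When $p(a)\bar p(a)>0$, both choices equal $a$ with probability

$$\Big(\sum_b\max\Big\{\frac{p(b)}{p(a)},\frac{\bar p(b)}{\bar p(a)}\Big\}\Big)^{-1}\ge\frac{\min\{p(a),\bar p(a)\}}{\sum_b\max\{p(b),\bar p(b)\}}.$$

Summing over $a$ shows that they differ with probability at most $\|p-\bar p\|_1$. Hence $\mathbb P(\bar\sigma_v\ne\sigma^*_v)\le\sqrt{2\log k/T}$.

The labels $\bar\sigma_v$ and $\sigma_v^*$ have the same marginal law. Moreover,

$$\mathbb E\gamma_v(\bar\sigma_v)=\mathbb EH(\bar p_v)\ge\mathbb EH(p_v)=\mathbb E\gamma_v(\sigma_v^*).$$

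So only the edge terms can lose value. Since $0\le\psi\le\Lambda$,

$$\operatorname{val}(\bar\sigma)\ge\log Z-\Lambda dn\sqrt{2\log k/T}.\tag{8}$$

**Step 2: relaxation.** For a family $\pi$ of probability vectors, put

$$W(\pi)=\sum_v\langle h_v+g(\xi_v),\pi_v\rangle+\sum_{uv\in E}\sum_{i,j}c_{ij}\min\{(\pi_v)_{>i},(\pi_u)_{>j}\}.$$

Write $\pi^t$ for $\pi^t(\xi)$. The policy $\sigma$ sees the Gumbel vectors only through their boxes, and it uses one shared threshold. Therefore $\operatorname{val}(\sigma)=\frac1T\sum_t\mathbb EW(\pi^t)$. Let $\bar\pi_v$ be the point mass at $\bar\sigma_v$. By (6), $\mathbb EW(\bar\pi)\ge\operatorname{val}(\bar\sigma)-n/\sqrt T$.

For real numbers $a,b$ and $z=\operatorname{sig}(\sqrt T(b-a))$, we have $za+(1-z)b\le\min\{a,b\}+T^{-1/2}$. For all $a',b'$, we also have $\min\{a',b'\}\le za'+(1-z)b'$. Apply these to every edge term, using $c_{ij}=c_{ji}$. This gives

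$$W(\bar\pi)-W(\pi^t)\le\sum_v\Big\langle h_v+g(\xi_v)+\sum_{u\sim v}\Phi(\pi_v^t,\pi_u^t),\ \bar\pi_v-\pi_v^t\Big\rangle+\frac{\Lambda|E|}{\sqrt T}.\tag{9}$$

In expectation, the sum over $u\sim v$ in (9) may be replaced by $m_v^t(\xi)$. To see this, represent each $\gamma_u$ as a function of $\xi_u$ and an independent variable $U_u$. Condition on $\tau$, on all the $U_u$, on $\zeta^1,\dots,\zeta^{t-1}$, on $\xi_v$, and on the coordinates of $\xi$ in stages before $\tau_v$.

This fixes $\bar\pi_v$, $\pi_v^t(\xi)$, and all the functions $\pi_u^t(\cdot)$. The scenarios $\xi$ and $\xi^{v,t}$ agree on the conditioned coordinates. In each of them, the remaining coordinates are independent and uniform. They therefore have the same conditional law, which justifies the replacement.

**Step 3: regret.** Fix $v$ and all the randomness. Abbreviate $\ell=h_v+g(\xi_v)$, $m^t=m_v^t(\xi)$ and $L_v=1+\Lambda\deg(v)$. The entries of $m^t$ lie in $[0,L_v]$. Let

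$$\Psi_t=\frac1{\eta_v}\log\sum_a\exp\Big(\eta_v\Big[t\ell(a)+\sum_{r\le t}m^r(a)\Big]\Big),$$

where the sum is over the allowed classes. Pass from $\Psi_{t-1}$ to $\Psi_t$ by first adding $\ell$ and then adding $m^t$. The gradient at the intermediate point is $\pi_v^t$. Convexity bounds the first increment and Hoeffding's lemma bounds the second, so

$$\Psi_t-\Psi_{t-1}\le\langle\ell+m^t,\pi_v^t\rangle+\eta_vL_v^2/8 .$$

Also $\Psi_0\le(\log k)/\eta_v$ and $\Psi_T\ge\sum_t\langle\ell+m^t,\bar\pi_v\rangle$. Consequently

$$\frac1T\sum_t\langle\ell+m^t,\bar\pi_v-\pi_v^t\rangle\le L_v\sqrt{\frac{\log k}{2T}}.$$

Summing over $v$ and combining with (8) and (9) gives

$$\frac{\log Z-\operatorname{val}(\sigma)}n\le\frac{\Lambda d\sqrt{2\log k}+1+\Lambda d/2+(1+\Lambda d)\sqrt{(\log k)/2}}{\sqrt T}\le\Gamma .\qquad∎$$

### D.3 From nearly optimal value to posterior marginals

For real $t$, put

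$$S(y)=\sum_vy_v,\qquad Z_t=\sum_ye^{\mathcal H(y)+R(y)+tS(y)}.$$

Now let $\sigma^*$ be the optimal policy for $\mathcal H+R$. It is a sample from the true posterior. Since $|R|\le\delta n$, Lemmas 4 and 5 give

$$\operatorname{val}(\sigma)+\operatorname{val}(\sigma^*)\ge2\log Z_0-(\Gamma+2\delta)n .$$

Both $\sigma\vee\sigma^*$ and $\sigma\wedge\sigma^*$ are policies. For $t>0$, Lemma 4 gives

$$
\begin{aligned}
\operatorname{val}(\sigma\vee\sigma^*)+t\,\mathbb ES(\sigma\vee\sigma^*)&\le\log Z_t+\delta n,\\
\operatorname{val}(\sigma\wedge\sigma^*)-t\,\mathbb ES(\sigma\wedge\sigma^*)&\le\log Z_{-t}+\delta n .
\end{aligned}
$$

Add these inequalities and apply (5). As $S(\sigma\vee\sigma^*)-S(\sigma\wedge\sigma^*)=\|\sigma-\sigma^*\|_1$, we obtain

$$t\,\mathbb E\big[\|\sigma-\sigma^*\|_1\mid x\big]\le\log\frac{Z_tZ_{-t}}{Z_0^2}+(\Gamma+4\delta)n .\tag{10}$$

We now use the fact that the features come from the model. Let $D=\sum_v(y_v-\phi(x_v))$, where $y$ is the true labeling. The terms involving $\phi$ cancel in the identity

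$$\log\frac{Z_tZ_{-t}}{Z_0^2}=\log\mathbb E[e^{tD}\mid x]+\log\mathbb E[e^{-tD}\mid x].$$

By Jensen's inequality, its expectation is at most $\log\mathbb Ee^{tD}+\log\mathbb Ee^{-tD}$. Given $y$, the features are independent, so (2) bounds this by $n\rho^2t^2$. Average (10) over $x$ and optimize over $t$ to get

$$\frac1n\,\mathbb E\|\sigma-\sigma^*\|_1\le2\rho\sqrt{\Gamma+4\delta}.\tag{11}$$

Condition on $x$, $\tau$ and $\zeta^1,\dots,\zeta^T$. Then $\sigma_v^*$ has law $\mu_v=\mathbb P(y_v=\cdot\mid x)$, and $\sigma_v$ has law $\tilde p_v=\frac1T\sum_t\mathbb E_\xi\pi_v^t(\xi)$. The coupling inequality and (11) give

$$\frac1n\sum_v\mathbb E\|\tilde p_v-\mu_v\|_1\le4\rho\sqrt{\Gamma+4\delta}.$$

Under the same conditioning, $\hat p_v$ is an average of $T$ independent probability vectors with mean $\tilde p_v$. So $\mathbb E\|\hat p_v-\tilde p_v\|_1\le\sqrt{k/T}$. Substituting the value of $\Gamma$ gives the stated bound.

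Finally, $\max_a\mu_v(a)-\mu_v(\hat y_v)\le\|\hat p_v-\mu_v\|_1$, which bounds the excess error. ∎

## E Limitation

The classification concerns the worst graph for each pattern. A bad pattern may be harmless on a particular graph, and the lower bounds use weak features. In model (1) the labels are drawn given the graph. This differs from a stochastic block model, where missing edges also carry information, and Theorem 4 makes no claim about that model.

Except in the symmetric two-class case, the lower bounds use nonuniform node weights. In particular, we have not determined whether the pattern with $p>q$ and $k\ge3$ remains bad when all node weights are uniform.

In Theorem 2, parameters fitted to the observed features or labels count as reading them. Such training is covered by Theorem 3, which is conditional on Gap-ETH.

The network of Theorem 4 uses the model parameters and random node inputs, and its width is exponential in its depth. We do not claim that a standard graph convolutional network trained by gradient descent attains the same guarantee.
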